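# On the Optimality Gap of Warm-Starting with Few Continuous Meta-Features

Claude

*Autonomous unpublished manuscript*

**Abstract** Ram (2022) showed that trying the best hyperparameters of all $T$ source tasks bounds the optimality gap by a multiple of the distance from the target to its closest source. He suggested that meta-features might preserve this guarantee with only $k<T$ evaluations. We determine how much must be lost. Suppose the optimizer sees $d$ real meta-features, which are continuous in the target but otherwise arbitrary, and returns one of $k$ adaptively evaluated hyperparameters. If $k\ge d$ or $k+1$ is a prime power, the best worst-case multiple is
$$(T/k)^{1/(d-\lfloor d/(k+1)\rfloor)},$$
up to a factor $\log T$ and constants depending on $d$. The arithmetic condition cannot be dropped: whenever $k+1$ is not a prime power, a strictly smaller exponent is achievable for some $d$.

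## 1 Introduction

Warm-started hyperparameter optimization (HPO) reuses $T$ solved source tasks to tune a model on a new target task. Each evaluation of a hyperparameter (HP) on the target, called a *shot*, requires a training run. When the number $k$ of shots is much smaller than $T$, the optimizer has to choose which sources to trust. It commonly does so from *meta-features*, a short vector of numbers describing the target.

Ram (2022) analysed warm-starting through a Wasserstein distance between tasks. His Corollary 4.1 bounds the optimality gap by the distance to the closest source, but it spends a shot on every source. After Corollary 4.3, he notes that the same bound would hold for $k<T$ if meta-features always placed the closest source among the top $k$. He leaves the quantification of the gain from meta-features as an open problem.

**Motivation and contributions.** We solve the worst-case form of this problem for continuous meta-features, in the ranges stated below. The features may be hand-crafted or learned, and they may be tailored to the sources.

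- For $k+1$ a prime power, always placing the closest source in the top $k$ takes exactly $\lceil T/k\rceil-1$ meta-features.
- With $d$ meta-features, the constant in Ram's bound becomes $(T/k)^{1/m}$, where $m=d-\lfloor d/(k+1)\rfloor$, provided that $k\ge d$ or $k+1$ is a prime power. This is tight up to $\log T$ and constants depending on $d$. The lower bound covers all adaptive randomized optimizers, including those based on transfer surrogates.
- For a fixed $k$, the exponent $1/m$ is correct for every $d$ if and only if $k+1$ is a prime power.

**Outline.** After reviewing earlier work in §2, we give the model and the main theorem in §3. Lower bounds are in §4 and constructions in §5. Limitations and open questions follow in §6 and §7. The proofs for §4 and §5 are in the appendices.

## 2 Related Work

Meta-features are used to initialize HPO from similar datasets (Feurer et al., 2015), and they can be learned by neural encoders (Jomaa et al., 2021). Regret bounds for transfer in Bayesian optimization (Dai et al., 2022; Lin et al., 2025) depend on the discrepancy between tasks. Like the bounds of Ram (2022), they do not address how many features are needed to locate a similar task.

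The closest mathematical work concerns metric embeddings. For fixed $d$, Matoušek (1990) embeds every $T$-point metric in $\mathbb R^d$ with distortion $O(T^{2/d}\log^{3/2}T)$. He also derives the lower bound $\Omega(T^{1/\lceil d/2\rceil})$ from the van Kampen–Flores theorem. A Lipschitz extension of his embedding gives a one-shot scheme with exponent $2/d$. We attain $1/\lceil d/2\rceil$ with one shot, which is smaller for odd $d\ge3$, and we show how the exponent falls with more shots. Our lower bounds extend his idea of discretizing a non-embeddable complex.

Bartal et al. (2022) construct Ramsey covers by $d$ trees with distortion $O(T^{1/d}\log^{1-1/d}T)$, building on Mendel and Naor (2007). Our upper bound for $k=d$ is essentially a translation of this, with a slightly larger logarithm. Lower bounds for tree covers, including the topological ones of Chen et al. (2026), constrain only trees. Ordinary covers by $d$ trees achieve exponent $O(1/d^2)$ (Petruschka et al., 2026). Our results exclude such a gain for $d$ continuous meta-features.

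Lui et al. (2018) prove precision–recall limits for continuous dimension reduction. Weller et al. (2025) and Bangachev et al. (2026) study the dimension needed for inner-product retrieval. We know of no earlier matching bounds relating the number of features, the number of shots and the approximation factor.

## 3 Preliminaries

We write $[n]=\{1,\dots,n\}$.

**Tasks and their distance.** We use the framework of Ram (2022). A task is a data distribution $D$. For an HP $\theta\in\Theta$, let $P_\theta(D)$ be the law of the pair (test label, prediction) when the model is trained with $\theta$ on a sample from $D$. The loss $L(\theta,D)$ is the mean under $P_\theta(D)$ of a function $\ell$ that is $\beta$-Lipschitz for the $\ell_1$ norm on pairs. Put
$$K(D,D')=\sup_{\theta\in\Theta}W_1\big(P_\theta(D),P_\theta(D')\big),$$
where $W_1$ is the usual infimum of the expected distance over couplings.

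A *setting* consists of a learner, a loss, a family $\mathcal D$ of tasks on which $K$ is bounded, and at most $T$ sources $D_t\in\mathcal D$ with optimal HPs $\phi_t$. The distance to the closest source is
$$\Delta(D)=\min_tK(D,D_t).$$

**Lemma 3.1** (Ram, 2022). *For all $D$ and $t$, $\;L(\phi_t,D)-\inf_\theta L(\theta,D)\le2\beta K(D,D_t)$.*

Indeed, $L(\cdot,D)$ and $L(\cdot,D_t)$ differ everywhere by at most $\beta K(D,D_t)$, and $\phi_t$ minimizes the latter.

**Warm-starting with meta-features.** A *$(d,k)$-scheme* has two parts, both of which may depend on the entire setting.

1. A fixed feature map $\psi:\mathcal D\to\mathbb R^d$, continuous with respect to $K$.
2. A possibly randomized optimizer. It receives $\psi(D)$, evaluates at most $k$ HPs adaptively, and returns one of them, $\hat\theta$. A shot at $\theta$ reveals the whole distribution $P_\theta(D)$.

The optimizer has no other access to the target. Our constructions are deterministic, choose all their shots at once, and use only the loss values.

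Let $\rho(T,k,d)$ be the infimum of all $C$ such that every setting has a $(d,k)$-scheme with
$$\mathbb E\,L(\hat\theta,D)-\inf_\theta L(\theta,D)\le C\beta\,\Delta(D)\qquad\text{for all }D\in\mathcal D.\tag{1}$$
Lemma 3.1 gives $\rho\le2$ when $k\ge T$, which is Ram's bound. From now on $T\ge2$, $1\le k\le T$ and $d\ge1$.

**Best possible guarantee.** Our main result combines Theorems 4.1, 4.2 and 5.1.

**Theorem 3.1.** *Let $m=d-\lfloor d/(k+1)\rfloor$. If $k\ge d$ or $k+1$ is a prime power, then*
$$c_d\,(T/k)^{1/m}\ \le\ \rho(T,k,d)\ \le\ 11000\,(T/k)^{1/m}\ln T,$$
*where $c_d>0$ depends only on $d$.*

The theorem covers every $k$ when $d\le5$. With four features, for example, the exponents for one, two, three and at least four shots are $1/2$, $1/3$, $1/3$ and $1/4$.

## 4 Indistinguishable Tasks

All our lower bounds use one family of tasks. The data is a mixture of $n$ subpopulations with weight vector $w$. There is a single numerical HP, and each subpopulation benefits from its own interval of HP values. If $k+1$ mixtures have disjoint supports and the same meta-features, then $k$ shots cannot serve them all. Proofs are in Appendix B.

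**Retrieving the closest source.** We first take Ram's top-$k$ condition literally.

**Proposition 4.1.** *In every setting, $\lceil T/k\rceil-1$ continuous meta-features determine a list of at most $k$ sources that contains a closest source. If $k+1$ is a prime power, there is a setting in which fewer do not suffice.*

Exact retrieval is therefore expensive, so we turn to the weaker requirement (1).

**Approximating the closest source.** Regard a simplicial complex on $[n]$ as the set of probability vectors whose supports are faces. Call it *$(r,d)$-forcing* if every continuous map from it to $\mathbb R^d$ sends some $r$ points with pairwise disjoint supports to the same value.

**Lemma 4.1.** *If $r>k$ and some pure complex of dimension $m\ge1$ with $M$ maximal faces is $(r,d)$-forcing, then*
$$\rho(T,k,d)\ge\frac{1-k/r}{4e}\Big(\frac TM\Big)^{1/m}.$$

The sources form a grid on the complex, so a smaller dimension $m$ permits a finer grid. The generalized van Kampen–Flores theorem supplies forcing complexes of low dimension.

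**Theorem 4.1.** *For every prime power $r>k$,*
$$\rho(T,k,d)\ge\frac{T^{1/(d-\lfloor d/r\rfloor)}}{200\,r^3}.$$

Taking for $r$ the power of two in $(k,2k]$ gives the following for every $k$.

**Corollary 4.1.** *If $\rho(T,k,d)\le C$, then $d\ge\ln T/\ln(1600\,k^3C)$.*

For large $k$, those complexes have too many faces. Bounded-degree topological expanders need only $O_d(k)$ faces, and they give the right dependence on $k$.

**Theorem 4.2.** *For every $d$ there is $c_d>0$ such that $\rho(T,k,d)\ge c_d(T/k)^{1/d}$ for all $k\le T$.*

This is the lower bound of Theorem 3.1 for $k\ge d$, where $m=d$. For $k<d$, apply Theorem 4.1 with $r=k+1\le d$.

*Remark.* Ram also considers the smaller benchmark $\sup_\theta\min_tW_1(P_\theta(D),P_\theta(D_t))\le\Delta(D)$, which ideally weighted surrogates attain. Our lower bounds hold for it as well. Thus weights computed from a fixed number of continuous features and shots can miss this benchmark by a power of $T$.

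## 5 Meta-Feature Constructions

We now match the lower bounds. Proofs are in Appendix C.

Merge sources at distance zero, so that the sources form a metric space $P$. For $F\subseteq P$, an *$s$-component* of $F$ is a connected component of the graph joining points of $F$ at distance at most $s$. Call $F$ *$A$-clustered* if, for every $s>0$, each $s$-component has diameter at most $As$. The next lemma is a form of the metric Ramsey theorem of Mendel and Naor (2007).

**Lemma 5.1.** *For $A\ge8$, there is a random $A$-clustered set $F\subseteq P$ that omits each source with probability at most $16\ln T/A$.*

**One feature per clustered set.** A single continuous feature locates the target within such a set, at all distance scales simultaneously.

**Lemma 5.2.** *If $F\ne\emptyset$ is $A$-clustered, there are a continuous $\psi_F:\mathcal D\to\mathbb R$ and a map $u_F:\mathbb R\to F$ such that, for all $D$,*
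$$K\big(D,u_F(\psi_F(D))\big)\le(4A+1)\,K(D,F).$$

**Combining the features.** Each of $d$ such features nominates a source. We arrange that more than $d/(k+1)$ nominees are near the target, unless its closest source belongs to a short list that we always try. The optimizer does not know which nominees are good. However, there are at most $k$ disjoint groups of that size, and one shot per tight group is enough.

**Theorem 5.1.** *For every $k$ and $d$, with $m=d-\lfloor d/(k+1)\rfloor$,*
$$\rho(T,k,d)\le11000\,(T/k)^{1/m}\ln T.$$

**Other numbers of shots.** Theorem 5.1 has no arithmetic hypothesis, but without one it is not always tight.

**Theorem 5.2.** *Suppose that $k+1$ is not a prime power and that $m'=\big\lfloor\frac{(k+1)d-3}{k+2}\big\rfloor\ge1$. Then*
$$\rho(T,k,d)\le2000\,T^{1/m'}\ln T.$$

With five shots and sixty features, for example, $m=50$ and $m'=51$. In general, taking $r=k+1$ and $d=2r(r+1)$ gives $m=2r^2-2$ and $m'=2r^2-1$. Together with Theorem 3.1, this proves the following.

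**Corollary 5.1.** *Fix $k$. The identity*
$$\lim_{T\to\infty}\frac{\ln\rho(T,k,d)}{\ln T}=\frac1{d-\lfloor d/(k+1)\rfloor}$$
*holds for all $d$ if and only if $k+1$ is a prime power.*

## 6 Limitations and Broader Impact Statement

**Limitations.** The bounds are worst-case, and the hard tasks are synthetic. Continuity is essential, since the index of the closest source is a single discontinuous feature that achieves $C=2$ in one shot.

The lower bounds cover continuous functions of the training set, such as neural encoders, and expectations of arbitrary sample statistics (Appendix B.1). They do not cover the realized value of a discontinuous statistic, or a feature map redrawn at random for each target.

Our constructions use the distances $K(D,D_t)$. They show that the lower bounds are tight, but they do not provide cheaply computable features.

**Broader impact.** This work is theoretical, and we foresee no direct societal effect.

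## 7 Conclusion and Future Work

A fixed number of continuous meta-features and shots cannot preserve the closest-source guarantee as the number of sources grows. For $k\ge d$ or $k+1$ a prime power, we have determined the loss up to a logarithm and constants depending on $d$. The first exponent left open is that for $d=6$ and $k=5$, which lies between $1/6$ and $1/5$. It also remains open whether $O(\log T)$ features give a constant factor with a fixed number of shots. Theorem 5.1 gives $O(\log T)$ in that regime.

## A Topological tools

Let $\mathbb S_n$ be the simplex of all probability vectors on $[n]$. Its $m$-skeleton consists of the vectors with at most $m+1$ nonzero entries. We use three published results.

**Theorem A.1** (Bárány–Shlosman–Szűcs, Özaydin, Sarkaria, Volovikov; as stated in Blagojević et al., 2014, Theorems 3.1 and 6.3). *Let $r$ be a prime power.*

*(a) If $n>(r-1)(d+1)$, then $\mathbb S_n$ is $(r,d)$-forcing.*

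*(b) If $n>(r-1)(d+2)$, then the $\lceil(r-1)d/r\rceil$-skeleton of $\mathbb S_n$ is $(r,d)$-forcing.*

Part (b) is stated there for maps on the whole simplex. A map on the skeleton extends to the simplex by Tietze's theorem.

**Theorem A.2** (Evra and Kaufman, 2016; Lubotzky et al., 2005). *For every $d$ there are $\mu,Q,B>0$ such that, for every integer $N\ge1$, some pure $d$-dimensional complex has these properties:*

- *its number $M$ of $d$-faces satisfies $N\le M\le BN$;*
- *each vertex lies in at most $Q$ of these faces;*
- *for every continuous map to $\mathbb R^d$, some point lies in the images of at least $\mu M$ of them.*

Corollary 1.12 in the arXiv version of Evra and Kaufman gives the last property for the $d$-skeleta of $(d+1)$-dimensional Ramanujan complexes of sufficiently large fixed thickness $q$. Lubotzky et al. construct such complexes on the vertex set $\mathrm{PGL}_{d+2}(\mathbb F_{q^a})$ for all large $a$. Their degrees depend only on $d$ and $q$, and consecutive sizes have bounded ratio. This gives the first two properties.

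**Theorem A.3** (Avvakumov et al., 2023, building on Özaydin and Mabillard–Wagner). *If $r$ is not a prime power and $d\ge m+\lceil(m+3)/r\rceil$, then no finite complex of dimension at most $m$ is $(r,d)$-forcing.*

## B Technical results for §4

### B.1 The hard tasks

Let $\Theta=[0,2n]$. For $v\in[n]$, put
$$b_v(\theta)=\max\{0,\,1-|\theta-(2v-1)|\}.$$
These functions are positive on the disjoint intervals $J_v=(2v-2,2v)$.

The inputs are the elements of $[n]$, every label is $0$, and $\ell(y,y')=|y-y'|$, so $\beta=1$. With HP $\theta$, the learner predicts $1-b_v(\theta)$ on input $v$, whatever the training set. For $w\in\mathbb S_n$, the task $D_w$ draws input $v$ with probability $w_v$.

If $\theta\in J_v$, then $P_\theta(D_w)$ has mass $w_v$ at $(0,1-b_v(\theta))$ and the rest at $(0,1)$. If $\theta$ is in no $J_v$, all the mass is at $(0,1)$. Hence
$$L(\theta,D_w)=1-\sum_vw_vb_v(\theta),\qquad K(D_w,D_{w'})=\|w-w'\|_\infty.\tag{2}$$
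The losses are $1$-Lipschitz in $\theta$, so Ram's Assumption 3.1 holds. By (2), every feature map is a continuous function of $w$.

**Lemma B.1.** *Suppose $r>k$ vectors with pairwise disjoint supports give tasks with equal meta-features. Then on one of these tasks $D_w$, the expected gap is at least $(1-k/r)\|w\|_\infty$.*

*Proof.* Fix the optimizer's random seed. Run it with the common feature vector, and answer every shot with the point mass at $(0,1)$. The sets $\bigcup_{v\in\operatorname{supp}w}J_v$ for the $r$ vectors are disjoint, so the shots meet at most $k$ of them.

For each of the other tasks, all the answers were truthful. The real run on such a task $D_w$ is therefore the same run. It returns an HP with loss $1$, whereas the optimum is $1-\|w\|_\infty$. Averaging over the seed, some task has this outcome with probability at least $1-k/r$. $\square$

**Lemma B.2.** *We always have $\rho(T,k,d)\ge1$.*

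*Proof.* Take a prime $r>k$ and $n>(r-1)(d+1)$. Let $\mathcal D$ consist of all $D_w$, and let the uniform mixture be the only source. Both $w_v$ and $1/n$ lie in $[0,\|w\|_\infty]$, so $\Delta(D_w)\le\|w\|_\infty$. Theorem A.1(a) and Lemma B.1 give $\rho\ge1-k/r$. Let $r\to\infty$. $\square$

*Remark.* The expectation of any statistic of a finite sample from $D_w$ is a polynomial in $w$, so it is a continuous feature. To cover continuous functions of the sample itself, let $D_w$ instead be the point mass at input $w$ and label $0$, with prediction $1-\sum_vw_vb_v(\theta)$. Equation (2) and Lemma B.1 are unchanged, and the sample is now a continuous function of $w$.

### B.2 Proof of Proposition 4.1

Divide the sources into $g\le\lceil T/k\rceil$ nonempty groups of size at most $k$. Let $z_a(D)$ be the distance from $D$ to group $a$. The $g-1$ continuous features $z_a-z_g$, for $a<g$, determine a group minimizing $z_a$. That group contains a closest source.

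For the lower bound, take $n=T$, all tasks $D_w$, and the vertices of $\mathbb S_T$ as sources. By (2), the distance from $D_w$ to source $t$ is $1-w_t$. So every closest source lies in the support of $w$.

Suppose there are $d\le\lceil T/k\rceil-2$ features. Then $T>k(d+1)$, and Theorem A.1(a) gives $k+1$ tasks with disjoint supports and equal features. (With no features, take any $k+1$ vertices.) Their common list of $k$ sources misses one of the supports. $\square$

### B.3 Proof of Lemma 4.1

Let $\Sigma$ be the complex and put $z=(T/M)^{1/m}$. We first show that
$$\rho\ge(1-k/r)\Big(\frac z{2e}-1\Big).\tag{3}$$
Put $g=\lfloor mz/e\rfloor-m$. Then
$$\frac g{m+1}\ge\frac{mz}{e(m+1)}-1\ge\frac z{2e}-1.$$
In particular, (3) is trivial if $g\le0$. Assume $g\ge1$.

Let $\mathcal D=\{D_w:w\in\Sigma\}$. The sources are the tasks whose weights are multiples of $1/g$. Their number is at most
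$$M\binom{g+m}m\le M\Big(\frac{e(g+m)}m\Big)^m\le Mz^m=T.$$
The coordinates of any $w\in\Sigma$ can be rounded up or down to multiples of $1/g$, keeping the sum equal to one and keeping zeros at zero. Thus $\Delta(D_w)\le1/g$. Also $\|w\|_\infty\ge1/(m+1)$.

Since $\Sigma$ is $(r,d)$-forcing, Lemma B.1 applies to every scheme. It gives $\rho\ge(1-k/r)\,g/(m+1)$, which implies (3). Lemma B.2 gives $\rho\ge1-k/r$, and averaging this with (3) proves the lemma. $\square$

### B.4 Proof of Theorem 4.1

Put $m=\lceil(r-1)d/r\rceil=d-\lfloor d/r\rfloor$ and $n=(r-1)(d+2)+1$. By Theorem A.1(b), the $m$-skeleton of $\mathbb S_n$ is $(r,d)$-forcing. It has $M=\binom n{m+1}$ maximal faces.

We have $n<r(m+2)\le\frac32r(m+1)$. Therefore
$$M^{1/m}\le(3er/2)^{(m+1)/m}\le(3er/2)^2\le17r^2.$$
Now apply Lemma 4.1, using $1-k/r\ge1/r$ and $68e<200$. $\square$

### B.5 Proof of Theorem 4.2

Apply Theorem A.2 with $N=\lceil2k(d+1)Q/\mu\rceil$. For any continuous map to $\mathbb R^d$, at least $\mu M\ge2k(d+1)Q$ maximal faces have a common image point. Each maximal face meets at most $(d+1)Q$ maximal faces, counting itself. So we can greedily select $2k$ pairwise disjoint faces among them.

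The complex is thus $(2k,d)$-forcing, and $M\le BN=O_d(k)$. Lemma 4.1 with $r=2k$ and $m=d$ completes the proof. $\square$

## C Technical details for §5

If $|P|=1$, one shot gives $C=2$. Otherwise let $\eta>0$ be the least distance between two sources. We write $B(t,R)$ for a closed ball in $P$.

### C.1 Proof of Lemma 5.1

We use the random partitions of Calinescu, Karloff and Rabani, with the analysis of Fakcharoenphol et al. (2004).

Put $\lambda=4/A\le1/2$. Order $P$ uniformly at random. Independently draw $\xi$ uniformly from $[0,1)$, and put $R_j=2^{j+\xi}$ for $j\in\mathbb Z$. Let $c_j(t)$ be the first point of $B(t,R_j)$ in the order. Define
$$F=\{t:\ c_j\text{ is constant on }B(t,\lambda R_j)\text{ for every }j\}.$$
Given $s>0$, choose $j$ with $s\le\lambda R_j<2s$. Then $c_j$ is constant on each $s$-component of $F$. The diameter of such a component is at most $2R_j<As$, so $F$ is $A$-clustered.

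Suppose $t$ violates the condition at scale $j$, and let $z$ be the first point of $B(t,(1+\lambda)R_j)$. If $K(t,z)\le(1-\lambda)R_j$, then every $u\in B(t,\lambda R_j)$ satisfies
$$z\in B(u,R_j)\subseteq B(t,(1+\lambda)R_j).$$
This gives $c_j(u)=z$ for all such $u$, a contradiction. Hence
$$(1-\lambda)R_j<K(t,z)\le(1+\lambda)R_j.\tag{4}$$
In particular $z\ne t$, and $z$ precedes every other point that is at least as close to $t$.

Fix $z$, and suppose it is the $i$-th closest point to $t$, where $i\ge2$. The event about the order has probability at most $1/i$. Independently, (4) holds for some $j$ with probability at most $\log_2\frac{1+\lambda}{1-\lambda}\le4\lambda$. Summing over $i$ gives
$$\Pr[t\notin F]\le4\lambda\ln T=16\ln T/A.\qquad\square$$

### C.2 Proof of Lemma 5.2

Any two components of $F$, at any two scales, are nested or disjoint. We can therefore number the points of $F$ by $1,\dots,|F|$ so that every component is an interval of integers. Such numberings also underlie locality-sensitive orderings (Filtser and Le, 2022).

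Put $a=K(D,F)$. If $a>0$, let $\psi_F(D)$ be the weighted average of the numbers of the points $t\in F$, with weights $\max\{0,2a-K(D,t)\}$. If $a=0$, let it be the number of the point at distance zero. Let $u_F(y)$ be a point whose number is nearest to $y$.

Where $a>0$, the total weight is at least $a$, so $\psi_F$ is continuous there. At distance less than $\eta/3$ from a point $t\in F$, no other point has positive weight. So $\psi_F$ is constant near $t$, and it is continuous everywhere.

The inequality is clear if $a=0$. If $a>0$, the points of positive weight are pairwise within $4a$, and they include a point of $F$ closest to $D$. They lie in one $4a$-component. This component is an interval, so it also contains $u_F(\psi_F(D))$. That point is thus within $a+4aA$ of $D$. $\square$

### C.3 Proof of Theorem 5.1

The redundant cover below is in the spirit of Ostrand (1965). The selection rule is the greedy filtering used in facility location (Shmoys et al., 1997).

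**Choosing the features.** Put
$$q=d-m+1,\qquad l=\lfloor d/q\rfloor,\qquad p=\frac{(k/T)^{1/m}}{6e},\qquad A=\frac{16\ln T}p.$$
Since $d/(k+1)<q\le d$, we have $1\le l\le\min\{k,d\}$. Also $d\le2m$ and $A\ge10$.

Draw $F_1,\dots,F_d$ independently from Lemma 5.1. Call a source *exceptional* if at least $m$ of these sets omit it. The expected number of exceptional sources is at most
$$T\binom dmp^m\le T(2ep)^m=\frac k{3^m}<\frac kd\le\frac kl\le k-l+1.$$
Fix an outcome with at most $k-l$ exceptional sources.

Use the features $\psi_{F_1},\dots,\psi_{F_d}$ of Lemma 5.2, and put $u_i=u_{F_i}(\psi_{F_i}(D))$. If $F_i$ is empty, use a constant feature and an arbitrary source $u_i$.

**Choosing the shots.** For $i\in[d]$, let $N_i$ consist of $q$ indices $j$ with the smallest values of $K(u_i,u_j)$. Let $r_i$ be the largest of these $q$ values. Scan the indices in nondecreasing order of $r_i$, and keep $i$ if $N_i$ is disjoint from $N_j$ for every $j$ already kept. At most $l$ indices are kept.

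Evaluate the optimal HPs of the kept sources $u_i$ and of all exceptional sources, and return the best. This takes at most $k$ shots.

**Bounding the gap.** Let $t^\star$ be a source closest to $D$. If it is exceptional, Lemma 3.1 gives (1) with $C=2$.

Otherwise $t^\star\in F_i$ for at least $q$ indices $i$. For each of them, Lemma 5.2 gives
$$K(D,u_i)\le R:=(4A+1)\Delta(D).$$
Fix one such $i$. These nominees are pairwise within $2R$, so $r_i\le2R$. Some kept index $j$, possibly $i$ itself, has $r_j\le r_i$ and $N_j\cap N_i\ne\emptyset$. Hence $K(u_i,u_j)\le4R$ and $K(D,u_j)\le5R$.

By Lemma 3.1, the gap is at most $10\beta R\le41A\beta\Delta(D)$. Finally,
$$41A=41\cdot96e\,(T/k)^{1/m}\ln T\le11000\,(T/k)^{1/m}\ln T.\qquad\square$$

### C.4 Proof of Theorem 5.2

We map the tasks to a complex of dimension at most $m'$ and then apply Theorem A.3. The map comes from a Whitney-type cover, a device familiar from Lipschitz extension (Lang and Schlichenmaier, 2005).

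Put $A=32\,T^{1/m'}\ln T$, and draw $F_1,\dots,F_{m'}$ independently from Lemma 5.1. Each source is omitted by all of them with probability at most $2^{-m'}/T$. We can therefore fix an outcome in which they cover $P$.

**A cover of the tasks.** Put $\eta_0=\eta/(33A)$ and $\sigma(D)=\max\{\Delta(D),\eta_0\}$. For $i\in[m']$ and $j\in\mathbb Z$, let $s=2^{j+i/m'}$ and define the band
$$H_{ij}=\Big\{D:\ -1-\frac1{2m'}<\log_2\frac{\sigma(D)}s<\frac1{2m'}\Big\}.$$
On this band, $s/3<\sigma<2s$. For each $4s$-component $G$ of $F_i$, define the open set
$$U_{ijG}=\{D\in H_{ij}:K(D,G)<2s\}.$$
Only finitely many of these sets are nonempty, because $\sigma$ is bounded above and bounded away from zero. They have three properties.

1. *They cover $\mathcal D$.* A closest source of $D$ lies in some $F_i$, and $D$ lies in some band $H_{ij}$ with this $i$. There $\Delta(D)\le\sigma(D)<2s$.

2. *Each task lies in at most $m'+1$ of them.* For fixed $i$ and $j$ the sets are disjoint, since distinct components are more than $4s$ apart. For fixed $i$, a task lies in at most two bands. It lies in two only if $\log_2\sigma(D)$ is at distance less than $1/(2m')$ from $\mathbb Z+i/m'$. This happens for at most one $i$.

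3. *If $D\in U$, then $\operatorname{diam}U\le15A\sigma(D)$.* Indeed, $\operatorname{diam}U\le4As+4s\le5As$ and $s<3\sigma(D)$.

**Choosing the features.** Give each set $U$ the weight $\min\{1,K(D,\mathcal D\setminus U)\}$, where the distance to the empty set is infinite. This weight is continuous and is positive exactly on $U$. Normalizing the weights gives a continuous map $\nu$ from $\mathcal D$ to the nerve of the cover. The support of $\nu(D)$ is $\{U:D\in U\}$. By property 2, the nerve has dimension at most $m'$.

Let $r=k+1$. The definition of $m'$ gives $(m'+3)/r\le d-m'$. By Theorem A.3, there is a continuous map $f$ from the nerve to $\mathbb R^d$ under which no $r$ points with pairwise disjoint supports share a value. Set $\psi=f\circ\nu$.

**Choosing the shots.** For each value $y$ of $\psi$, fix a maximal collection of tasks $E_1,\dots,E_l\in\psi^{-1}(y)$ whose images under $\nu$ have pairwise disjoint supports. Then $l\le k$. Let $t_a$ be a source closest to $E_a$. On receiving $y$, evaluate the optimal HPs of $t_1,\dots,t_l$ and return the best.

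**Bounding the gap.** Suppose $\psi(D)=y$. By maximality, $D$ and some $E_a$ lie in a common set $U$. By property 3,
$$K(D,t_a)\le\operatorname{diam}U+\Delta(E_a)\le2\operatorname{diam}U+\Delta(D)\le31A\sigma(D).$$
If $\Delta(D)\ge\eta_0$, the right side equals $31A\Delta(D)$. Otherwise $t_a$ is within $31A\eta_0+\eta_0<\eta$ of a closest source of $D$, so it is that source.

In both cases, Lemma 3.1 gives (1) with $C=62A\le2000\,T^{1/m'}\ln T$. $\square$
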